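# Twisted Block Particle Filters in Growing Dimension and Time: Moment Expansions, Particle Thresholds, and Optimal Guides

Claude

*Autonomous unpublished manuscript*

## Abstract

The twisted block particle filter (TBPF) of Ning (2026) estimates a block normalizer by a product of $n=T|\mathcal K|$ corrected factors, one for each time and block. Its consistency is known for a fixed model and horizon, without a rate. We determine its accuracy uniformly in the dimension, the horizon, and the particle count $N$. Assuming bounded likelihood ratios and exponential forgetting of the deterministic block recursion, we prove that for deterministic guides $\psi$ of bounded range and every real $p$,
$$\log \mathbb E\big(\widehat Z_T^{TB}/Z_T^{\rm block}\big)^p=\frac{p\beta+\frac12p(p-1)\sigma^2(\psi)}{N}+O\Big(\frac{n(|p|+|p|^3)}{N^2}\Big).$$
The coefficients are explicit, and the order $n/N^2$ is optimal. For nondegenerate models, relative mean-square consistency holds exactly when $n/N\to0$, and the log normalizer is asymptotically Gaussian whenever $n=o(N^3)$. A local backward recursion identifies the optimal guides and a variance floor that also binds adaptive guides. The bias coefficient $\beta$ does not depend on the guides and can be of order $n$. For a fixed model, we obtain rates and a central limit theorem under weaker assumptions than those of the original consistency theorem.

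## 1 Introduction

Particle filters estimate the likelihood of a state-space model by multiplying average importance weights over time (Del Moral, 2004). The variability of this product governs their usefulness in parameter inference (Andrieu et al., 2010). For stable models of fixed dimension, a particle count proportional to the horizon controls the relative variance (Cérou et al., 2011) and produces a lognormal limit (Bérard et al., 2014). In high dimension, the required count can grow exponentially (Snyder et al., 2008).

*Block particle filters* (BPFs) avoid this collapse by weighting and resampling small groups of coordinates separately. Rebeschini and van Handel (2015) proved that their local sampling error is of order $N^{-1/2}$, uniformly in time and dimension. Ning and Ionides (2023) extended this theory to parameter learning. The normalizer, however, is a global quantity. Adding local errors over its $n$ factors gives a logarithmic error of order $n/\sqrt N$, which is small only if $N\gg n^2$.

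*Twisting* alters the law of the particle system and compensates with a likelihood ratio (Whiteley and Lee, 2014). Ning (2026) applied it to block resampling. That paper proves that the corrected normalizer has the BPF expectation (its Theorem 1) and converges in $L^2$ when the dimension and horizon are fixed (its Theorem 5). Its criteria for variance reduction concern one resampling step at a fixed pool.

These results leave open the question that matters in high dimension: *how many particles does the corrected normalizer need as dimension and horizon grow, and how much of its error can a guide remove?* We answer both parts for the unmodified algorithm. The contributions are as follows.

- **Accuracy uniform in dimension and time.** For $N\ge n$, the relative error is $O(\sqrt{n/N})$ in every $L^r$, including for adaptive guides. The condition $N\gg n$ is necessary for mean-square consistency in nondegenerate models.
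- **An expansion of all moments.** We compute every real moment up to a logarithmic remainder of optimal order $n/N^2$, with no relation imposed between $n$ and $N$. A Gaussian limit for $n=o(N^3)$ follows. To our knowledge, these results are also new for the untwisted BPF.
- **Globally optimal guides.** The variance coefficient equals a guide-independent floor plus a squared distance to explicit functions. These functions take account of future observations in neighboring blocks.
- **A stronger fixed-horizon theorem.** We remove the Polish, Feller, and continuity assumptions from Theorem 5 of Ning (2026), and add $N^{-1/2}$ rates and a limit law.

## 2 Model and Twisted Block Filter

### 2.1 Block recursion

Let $\mathcal K$ be a partition of the sites into $m$ blocks, with measurable state spaces $\mathcal X^K$. Fix a horizon $T$ and the observations, and put $n=Tm$. The initial law, transitions, and likelihoods factor as
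$$\pi_0=\bigotimes_K\pi_0^K,\qquad f_t(x,dz)=\prod_Kf_t^K(x,dz^K),\qquad g_t(z)=\prod_Kg_t^K(z^K),$$
where each $g_t^K$ is measurable, bounded, and strictly positive. The kernel $f_t^K$ depends on $x$ only through the blocks $J\sim K$. Here $\sim$ is a symmetric, reflexive relation, and every block has at most $\Delta$ neighbors.

Let $\mathcal P$ be the set of families $\mu=(\mu^K)_K$ of block probability laws. We identify $\mu$ with $\bigotimes_K\mu^K$. Define prediction, update, and their composition on $\mathcal P$ by
$$(P_t\mu)^K=\mu f_t^K,\qquad(\Psi_tq)^K=\frac{g_t^Kq^K}{q^K(g_t^K)},\qquad F_t=\Psi_tP_t.$$
Write $F_{s,t}=F_t\cdots F_{s+1}$, with $F_{s,s}$ the identity. The block filter, its prediction, and its normalizer are
$$\widetilde\pi_t=F_{0,t}\pi_0,\qquad q_t=P_t\widetilde\pi_{t-1},\qquad Z_T^{\rm block}=\prod_{t,K}q_t^K(g_t^K).$$

### 2.2 Twisted resampling

The algorithm of Ning (2026) starts from independent $X_0^1,\dots,X_0^N\sim\pi_0$ and repeats the following steps for $t=1,\dots,T$.

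1. Draw $Z_t^i\sim f_t(X_{t-1}^i,\cdot)$ independently, and set
$$a_{t,N}^K=\frac1N\sum_ig_t^K(Z_t^{i,K}),\qquad\nu_t^K=\sum_i\frac{g_t^K(Z_t^{i,K})}{Na_{t,N}^K}\,\delta_{Z_t^{i,K}}.$$
2. Choose positive finite guides $\psi_t^K$ on $\mathcal X^K$, with $\psi_T^K=1$. Let $\mathcal G_t$ denote all information generated up to this point.
3. Independently in each block, choose one of the $N$ child labels uniformly. Draw that child from $\psi_t^K\nu_t^K/\nu_t^K(\psi_t^K)$ and the others independently from $\nu_t^K$. Concatenate blocks to obtain $X_t^1,\dots,X_t^N$.

Put $c_t^K=\nu_t^K(\psi_t^K)$ and $H_t^K=N^{-1}\sum_i\psi_t^K(X_t^{i,K})$. Averaging over the labels shows that, given $\mathcal G_t$, the offspring array has density $\prod_KH_t^K/c_t^K$ relative to $N$ independent draws from $\nu_t$. The outputs are
$$\widehat Z_T^{TB}=\prod_{t,K}a_{t,N}^K\frac{c_t^K}{H_t^K},\qquad\widehat\pi_t^{TB}=\bigotimes_K\nu_t^K,\qquad\eta_t^N=\frac1N\sum_i\delta_{X_t^i}.$$
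Constant guides give the BPF estimate $\widehat Z_T^B$. Theorem 1 of Ning (2026) states that, for all positive finite guides,
$$\mathbb E\widehat Z_T^{TB}=\mathbb E\widehat Z_T^B.\tag{1}$$
We study
$$L=\log\big(\widehat Z_T^{TB}/Z_T^{\rm block}\big).$$

Fix $\rho\ge1$. Guides are *admissible* if their largest-to-smallest ratio on each proposal pool is at most $\rho$. Such guides may depend on $N$, the data, and the whole simulation history. Guides are *deterministic* if they are nonrandom functions with $\sup\psi_t^K\le\rho\inf\psi_t^K$.

### 2.3 Assumptions

For a family $\zeta=(\zeta^K)_K$ of signed measures, let $\|\zeta^K\|=|\zeta^K|(\mathcal X^K)$, and put $\|\zeta\|_\infty=\max_K\|\zeta^K\|$ and $\|\zeta\|_1=\sum_K\|\zeta^K\|$.

**(A1) Likelihood range.** $\sup g_t^K\le\kappa\inf g_t^K$ for all $t,K$.

**(A2) Forgetting.** There are $A<\infty$ and $\gamma\in(0,1)$ such that, for all $s<t$ and $\mu,\mu'\in\mathcal P$,
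$$\|F_{s,t}\mu-F_{s,t}\mu'\|_\infty\le A\gamma^{t-s}.$$
The same bound holds in $\|\cdot\|_1$ when $\mu$ and $\mu'$ differ in only one block.

On lattices, the second part of (A2) follows from the first, with different constants, because a change in one block reaches only polynomially many blocks in $t-s$ steps. With one block, (A1) and (A2) are the assumptions of Bérard et al. (2014). No transition densities are required. Proposition 5 gives a sufficient condition for (A2) on arbitrary graphs of bounded degree.

Unless stated otherwise, $c$, $C$, and the constants in $O(\cdot)$ depend only on $(\Delta,\kappa,A,\gamma,\rho)$. Subscripts indicate any further dependence.

## 3 Uniform Accuracy and Moment Expansion

**Theorem 1 (Uniform accuracy).** *Assume (A1) and (A2).*

*(a) For admissible guides, all $N,T,m$, and $x>0$,*
$$\mathbb P\big(|L|>Cn/N+x\big)\le2e^{-cNx^2/n}.$$
*If $N\ge n$, then for every $1\le r<\infty$,*
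$$\big\|\widehat Z_T^{TB}/Z_T^{\rm block}-1\big\|_{L^r}\le C_r\sqrt{n/N}.\tag{2}$$

*(b) Let $u$ be measurable, depend on at most $k$ blocks, and satisfy $|u|\le1$. For arbitrary positive finite guides and every $1\le t\le T$,*
$$\|\widehat\pi_t^{TB}(u)-\widetilde\pi_t(u)\|_{L^r}+\|\eta_t^N(u)-\widetilde\pi_t(u)\|_{L^r}\le C_{k,r}N^{-1/2}.\tag{3}$$

Appendix D contains the proof. We next identify the coefficients behind these bounds.

Let $\mathsf E_t$ denote expectation for a pair $(X,Z)\sim\widetilde\pi_{t-1}(dx)f_t(x,dz)$. Starting from $h_T^K=1$, define backward in time
$$\phi_t^K=\frac{g_t^Kh_t^K}{q_t^K(g_t^K)},\qquad h_{t-1}^K(x)=1+\sum_{J\sim K}\Big(\mathsf E_t\big[\phi_t^J(Z^J)\mid X^K=x\big]-1\Big).\tag{4}$$
For deterministic guides put $\bar\psi_t^K=\psi_t^K/\widetilde\pi_t^K(\psi_t^K)$ for $t\ge1$, and $\bar\psi_0^K=1$. The *variance coefficient* is
$$\sigma^2(\psi)=\sum_{t=1}^T\mathsf E_t\Big(\sum_K\big[\phi_t^K(Z^K)-\bar\psi_{t-1}^K(X^K)\big]\Big)^2.\tag{5}$$
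Let $\sigma_*^2$ be the same expression with $\bar\psi_t^K$ replaced by $h_t^K$ for $t\ge1$.

Let $W_t(q)$ be the log block normalizer of the observations from $t$ to $T$, started from the prediction $q\in\mathcal P$:
$$W_t(q)=\mathcal I_t(q)+W_{t+1}(P_{t+1}\Psi_tq),\qquad\mathcal I_t(q)=\sum_K\log q^K(g_t^K),\qquad W_T=\mathcal I_T.\tag{6}$$
With $\zeta_Z=(\delta_{Z^K}-q_t^K)_K$ and $D$ denoting differentiation, the *bias coefficient* is
$$\beta=\frac12\sum_{t=1}^T\mathsf E_t\Big\{D^2W_t(q_t)[\zeta_Z,\zeta_Z]+\big(DW_t(q_t)[\zeta_Z]\big)^2\Big\}.\tag{7}$$

**Theorem 2 (Expansion of all moments).** *Assume (A1) and (A2). For deterministic guides, $|\beta|+\sigma^2(\psi)\le Cn$, and for all $N,T,m$ and $p\in\mathbb R$,*
$$\left|\log\mathbb E\Big(\frac{\widehat Z_T^{TB}}{Z_T^{\rm block}}\Big)^p-\frac{p\beta}{N}-\frac{p(p-1)\sigma^2(\psi)}{2N}\right|\le\frac{Cn(|p|+|p|^3)}{N^2}.\tag{8}$$
*For all admissible guides and $p\ge1$,*
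$$\log\mathbb E\Big(\frac{\widehat Z_T^{TB}}{Z_T^{\rm block}}\Big)^p\ge\frac{p\beta}{N}+\frac{p(p-1)\sigma_*^2}{2N}-\frac{Cnp^3}{N^2}.\tag{9}$$

The proof is in Appendix D. At $p=1$, the theorem evaluates the common expectation in (1) as $Z_T^{\rm block}\exp\{\beta/N+O(n/N^2)\}$. The coefficient $\beta$ vanishes for one block and for independent blocks, where the estimate is unbiased.

**Corollary 3 (Particle threshold and Gaussian limit).** *Consider a sequence of models and guides with common constants $(\Delta,\kappa,A,\gamma,\rho)$. Assume (A1), (A2), $N\to\infty$, and $\sigma_*^2\ge c_0n$ for some $c_0>0$.*

*(a) For admissible guides, $\widehat Z_T^{TB}/Z_T^{\rm block}\to1$ in $L^2$ if and only if $n/N\to0$.*

*(b) For deterministic guides and $n=o(N^3)$,*
$$\frac{L-\{\beta-\sigma^2(\psi)/2\}/N}{\sigma(\psi)/\sqrt N}\ \Longrightarrow\ \mathcal N(0,1),\tag{10}$$
*with convergence of all moments. In particular,*
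$$\frac{\operatorname{Var}(\log\widehat Z_T^{TB})}{\operatorname{Var}(\log\widehat Z_T^B)}=\frac{\sigma^2(\psi)}{\sigma^2(1)}+o(1).$$

See Appendix D for the proof. No relation between $T$ and $m$ is needed. The last ratio is the performance measure used in the experiments of Ning (2026).

**Which guide is best?** The dependence of (5) on the guides separates over times and blocks.

**Proposition 4 (Optimal guides).** *Assume (A1) and (A2). For deterministic guides,*
$$\sigma^2(\psi)=\sigma_*^2+\sum_{t=1}^{T-1}\sum_K\widetilde\pi_t^K\big[(\bar\psi_t^K-h_t^K)^2\big].\tag{11}$$
*Among nonnegative functions of mean one, each summand is minimized by $(h_t^K-e_t^K)_+$, where the constant $e_t^K\ge0$ makes the mean equal to one. Moreover, starting (4) from time $\min(T,t+\ell)$ changes $h_t^K$ by at most $C\lambda^\ell$, where $\lambda<1$ depends only on $(\Delta,\kappa,A,\gamma)$.*

Thus a guide lowers the variance coefficient exactly when it is closer to $h$ than the constant guide is, in the norm of (11). By (8), it multiplies the BPF second moment by
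$$\exp\big\{-[\sigma^2(1)-\sigma^2(\psi)]/N+O(n/N^2)\big\}.$$
Adding a small constant to the minimizer gives a guide of bounded range that approaches the optimum. Under weak coupling, $h$ itself is a valid guide and attains the floor.

**Proposition 5 (Weak coupling).** *Assume (A1). Suppose there are Markov kernels $k_t^K$ and probability laws $\varpi_t^K$ on $\mathcal X^K$, and $\delta\in(0,1)$, such that for all $x$,*
$$\delta\varpi_t^K\le k_t^K(x^K,\cdot)\le\delta^{-1}\varpi_t^K,\qquad\|f_t^K(x,\cdot)-k_t^K(x^K,\cdot)\|\le\varepsilon.$$
*There is $\varepsilon_0(\Delta,\kappa,\delta)>0$ such that, for $\varepsilon\le\varepsilon_0$, condition (A2) holds with constants depending only on $(\Delta,\kappa,\delta)$, and $\delta^2/2\le h_t^K\le2\delta^{-2}$.*

Finally, the lower bound on the likelihoods can be dropped.

**Theorem 6 (Likelihoods without a lower bound).** *Assume one of the following:*

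1. *The model of Section 2.1 and the horizon are fixed, and constants may depend on them. Neither (A1) nor (A2) is imposed.*
2. *Condition (A2) holds, and $\sup g_t^K\le\kappa\inf_x(f_t^Kg_t^K)(x)$ for all $t,K$.*

*Then, for the same classes of guides as above:*

- *bounds (2) and (3) hold for $N\ge C_rn$;*
- *expansion (8) for $p>0$, and bound (9) for $p\ge1$, hold with remainder $C_pn/N^2$ when $N\ge C_pn$;*
- *the limit (10) holds in distribution if $N\to\infty$, $n=o(N^3)$, and $\sigma^2(\psi)\ge c_0n$.*

Appendix E proves Propositions 4 and 5 and Theorem 6. Case 1 contains the filter and normalizer conclusions of Theorem 5 in Ning (2026).

## 4 An Exactly Solvable Ring

Take $d\ge3$ sites on a ring, each forming a block with state space $\{-1,1\}$. Let $0<b<1$ and $0\le\alpha<(1-b)/(1+b)$. Each initial coordinate has mean $b$, and
$$g_t^v(z)=1+bz,\qquad\int z\,f_t^v(x,dz)=\frac\alpha2\big(x^{v-1}+x^{v+1}-2b\big).$$
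Put $\tau=1-b^2$, $w_{T+1}=0$, and $w_t=b+\alpha\tau w_{t+1}$. Appendix F verifies (A1) and (A2) and shows that
$$h_t^v(x)=1+\alpha w_{t+1}(x-b)\ge c(\alpha,b)>0,\qquad\sigma_*^2\ge\frac{b^2}2n,\qquad\beta\ge\frac{\alpha^2b^2\tau}4n,\tag{12}$$
$$\sigma^2(1)-\sigma_*^2\ge\alpha^2b^2\tau\,(T-1)d.\tag{13}$$

**Bias that no guide removes.** Let $\alpha>0$. By (1), (8), and (12), for $N$ above a constant depending only on $(\alpha,b)$,
$$\mathbb E\widehat Z_T^{TB}/Z_T^{\rm block}\ge\exp\{\alpha^2b^2\tau n/(8N)\}.$$
This holds for all positive finite guides, including those of unbounded range.

**Neighboring observations.** The next state at site $v$ does not depend on $x^v$. Under the block approximation, a guide built from that site's next observation is therefore constant. The guide $h$ uses the neighbors' observations, and by (13) it removes a positive fraction of the variance when $\alpha>0$ and $T\ge2$.

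**Sharpness.** For $\alpha=0$ and constant guides, $\beta=0$, $\sigma^2(1)=nb^2$, and
$$\log\mathbb Ee^{2L}=n\log\Big(1+\frac{b^2}N\Big),\qquad\mathbb EL=-\frac{nb^2}{2N}-\frac{3nb^4}{4N^2}+O_b\Big(\frac n{N^3}\Big).\tag{14}$$
The remainder order in (8) is attained, and (10) fails unless $n=o(N^3)$.

## 5 Discussion

To first order in $1/N$, the TBPF error has three parts. Interaction between blocks produces the bias $\beta$. Initialization, propagation, and nonadditive recombination effects produce the floor $\sigma_*^2$. The remaining variance is a squared guide error. Guides act only on the last part, so in nondegenerate models they improve the constant in the requirement $N\gg T|\mathcal K|$ but not its order.

All results concern $Z_T^{\rm block}$ and leave the deterministic blocking error untouched. The constants depend on block size through the assumptions. We have not established uniform bounds for the linear Gaussian and stochastic-volatility models of Ning (2026). Case 1 of Theorem 6 covers them whenever their likelihood factors are bounded. In applications, recursion (4) will usually have to be approximated, and (11) quantifies the cost of doing so.

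## Guide to the appendices

- Appendix A: Methodological context and related literature
- Appendix B: Derivatives of the block recursion
- Appendix C: Revealing one particle at a time
- Appendix D: Uniform accuracy and moment expansion
- Appendix E: Guides, weak coupling, and general likelihoods
- Appendix F: Calculations for the ring

## A Methodological context and related literature

### A.1 Normalizer estimates and twisting

Bérard et al. (2014) proved the one-block, untwisted case of (10) for $T$ proportional to $N$. They split the log normalizer into a martingale and an almost deterministic quadratic term, and we follow that plan. Cérou et al. (2011) bounded the second moment, and Del Moral et al. (2009) gave expansions in $1/N$ for integer moments.

Whiteley and Lee (2014) proved a fixed-horizon central limit theorem whose variance depends on the twist. They also identified the optimal twist as an eigenfunction and bounded the variance growth rate by a distance to it. Equations (4) and (11) are block counterparts of their results.

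These works use a linear unnormalized Feynman–Kac flow. Interacting blocks have no such flow, which is why the bias $\beta$ appears.

### A.2 Localized filters

Rebeschini and van Handel (2015) introduced stability estimates for the block filter. Their 2014 paper treats weak spatial coupling with general mixing local dynamics, as in Proposition 5. Finke and Singh (2017) analyzed blocked smoothing estimates as $N\to\infty$. Ionides et al. (2023) obtained likelihood error bounds for bagged filters, which are a different algorithm.

### A.3 Origin of the proof techniques

Replacing a law by its empirical measure one particle at a time is the interpolation of Jourdain and Tse (2020). Differentiating a limiting flow to expand particle errors follows Chassagneux et al. (2022) and Delarue and Tse (2021). Lemma B.1 rests on a Landau-type interpolation inequality. Lemma C.2(b) is the local-dependence argument of Tikhomirov (1980), applied to real exponentials.

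The additional work here is to place the twist inside the interpolation and to keep every remainder proportional to $m$, even when $m$ is much larger than $N$.

## B Derivatives of the block recursion

Appendices B–D assume (A1) and (A2). Rescaling a likelihood does not change $L$, so we take $\sup g_t^K=1$.

A *direction* is a family of signed measures of mass zero. The map $\iota_K$ places one measure in block $K$ and zero elsewhere. All maps below are built from products of measures, integration against bounded kernels, and smooth scalar functions. They are therefore smooth in total variation near $\mathcal P$, and their derivatives are integrals against bounded measurable kernels. In particular, expectations pass inside their linear arguments.

For a map $F$ from $\mathcal P$ to families of measures, let $[F]_k$ be the least constant such that
$$\|D^kF(\mu)[\zeta_1,\dots,\zeta_k]\|_e\le[F]_k\,\|\zeta_1\|_e\prod_{j\ge2}\|\zeta_j\|_\infty$$
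for all $\mu\in\mathcal P$, all directions, and both $e=1$ and $e=\infty$. Derivatives are symmetric, so any one argument may carry the $e$-norm. The chain rule gives
$$[F\circ G]_k\le\sum_\Pi[F]_{|\Pi|}\prod_{B\in\Pi}[G]_{|B|},\tag{B.1}$$
where $\Pi$ ranges over partitions of $\{1,\dots,k\}$. Locality and (A1) give $[P_t]_k+[\Psi_t]_k+[F_t]_k\le C$ for $k\le4$.

**Lemma B.1 (Forgetting implies decay of derivatives).** *There is $\lambda\in(0,1)$, depending only on $(\Delta,\kappa,A,\gamma)$, such that $[F_{s,t}]_k\le C\lambda^{t-s}$ for $1\le k\le4$.*

*Proof.* Put $d_k(r)=\max_s[F_{s,s+r}]_k$. Differentiate $F_{s,j}=F_j\circ F_{s,j-1}$, separate the term containing $D^kF_{s,j-1}$, and iterate in $j$. For $k\ge2$ this gives
$$d_k(r)\le C\sum_{j=0}^{r-1}d_1(r-1-j)\sum_{|\Pi|\ge2}\prod_{B\in\Pi}d_{|B|}(j).\tag{B.2}$$

Let $0<\theta\le1$ and $\mu,\mu'\in\mathcal P$. When $e=1$, suppose that they differ in one block. Taylor's formula between $\mu$ and $\mu+\theta(\mu'-\mu)$, together with (A2), gives
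$$\|DF_{s,s+r}(\mu)[\mu'-\mu]\|_e\le A\gamma^r/\theta+2\theta d_2(r).$$
If $\|\zeta\|_\infty\le1$, write $\zeta^K=y_K(\zeta_+^K-\zeta_-^K)$ with probability laws $\zeta_\pm^K$ and $0\le y_K\le1/2$. Then $\zeta=(\mu_+-\mu)-(\mu_--\mu)$, where $\mu_\pm^K=(1-y_K)\mu^K+y_K\zeta_\pm^K$. For $e=1$ it suffices, by linearity, to treat directions supported on one block. Hence
$$d_1(r)\le2A\gamma^r/\theta+4\theta d_2(r).\tag{B.3}$$

Suppose $d_1(r)\le B_0\omega^r$ for all $r$, with $B_0,\omega\ge1$. This holds initially with $B_0=1$ and $\omega=C$. By (B.2), $d_2(r)\le CB_0^3r\omega^{2r}$. Taking $\theta=\gamma^{r/2}\omega^{-r}$ in (B.3) gives
$$d_1(r)\le(2A+CB_0^3r)(\gamma^{1/2}\omega)^r\le B_1(\gamma^{1/4}\omega)^r.$$
Each repetition multiplies the rate by $\gamma^{1/4}$. After a bounded number of repetitions, $d_1(r)\le C\lambda^r$ with $\lambda<1$. Induction on $k$ in (B.2) then yields $d_k(r)\le C\sum_j\lambda^{r-1-j}\lambda^{2j}\le C\lambda^r$. ∎

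**Lemma B.2 (Derivatives of the log normalizer).** *On $\mathcal P$, for $1\le k\le4$,*
$$|D^kW_t[\zeta_1,\dots,\zeta_k]|\le C\|\zeta_1\|_1\prod_{j\ge2}\|\zeta_j\|_\infty.\tag{B.4}$$
*Also $\widetilde\pi_t^K(h_t^K)=q_t^K(\phi_t^K)=1$, and for a measure $\zeta$ of mass zero on $\mathcal X^K$,*
$$DW_t(q_t)[\iota_K\zeta]=\zeta(\phi_t^K),\qquad D(W_t\circ P_t)(\widetilde\pi_{t-1})[\iota_K\zeta]=\zeta(h_{t-1}^K).\tag{B.5}$$

*Proof.* Each $\mathcal I_r$ is a sum of one-block functions and satisfies (B.4). Since
$$W_t=\mathcal I_t+\sum_{r>t}\mathcal I_r\circ P_rF_{t,r-1}\Psi_t,$$
the chain rule and Lemma B.1 bound the derivatives of $W_t$ by a geometric series.

The identities follow by backward induction from $h_T^K=1$. Given the second identity at time $t+1$, or at $t=T$, differentiating (6) gives
$$DW_t(q_t)[\iota_K\zeta]=\frac{\zeta(g_t^K)+\zeta\big(g_t^K(h_t^K-1)\big)}{q_t^K(g_t^K)}=\zeta(\phi_t^K).$$
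The derivative of $(P_t\mu)^J(\phi_t^J)$ at $\widetilde\pi_{t-1}$ in direction $\iota_K\zeta$ is $\int\mathsf E_t[\phi_t^J(Z^J)\mid X^K=x]\,\zeta(dx)$. It vanishes unless $J\sim K$, and summing over $J$ gives the second identity at time $t$. The normalizations pass from $h_t$ to $\phi_t$ to $h_{t-1}$ by (4). ∎

## C Revealing one particle at a time

### C.1 The conditional law of a row

Set $\nu_0=\pi_0$ and $\psi_0^K=1$, and let $\mathcal G_0$ be trivial. Call $(X_{t-1}^i,Z_t^i)$ *row* $(t,i)$. After $\mathcal G_{t-1}$, reveal rows $(t,1),\dots,(t,N)$ in order, keeping the distinguished labels hidden. Then enlarge the information to $\mathcal G_t$. This defines a filtration.

Write $\delta_x=(\delta_{x^K})_K$ and $\nu=\nu_{t-1}$. For $0\le i\le N$, define elements of $\mathcal P$ by
$$\xi_{t,i}=\Big(1-\frac iN\Big)\nu+\frac1N\sum_{j\le i}\delta_{X_{t-1}^j},\qquad Q_{t,i}=\Big(1-\frac iN\Big)P_t\nu+\frac1N\sum_{j\le i}\delta_{Z_t^j}.$$
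The *state* is $\mathsf s_{t,i}=(\nu,\xi_{t,i},Q_{t,i})\in\mathcal P^3$. Put $E_t(\mu)=(\mu,\mu,P_t\mu)$. Since $\nu_t=\Psi_tQ_{t,N}$,
$$\mathsf s_{t+1,0}=E_{t+1}(\Psi_tQ_{t,N}).\tag{C.1}$$
The *reference state* is $\tilde{\mathsf s}_t=E_t(\widetilde\pi_{t-1})$. Note that $\mathsf s_{1,0}=\tilde{\mathsf s}_1$.

At a state $(\nu,\xi,Q)$ of stage $t$, define
$$U_K(x)=\frac{\psi_{t-1}^K(x)-\nu^K(\psi_{t-1}^K)}{\xi^K(\psi_{t-1}^K)}.$$

**Lemma C.1 (Row law).** *Given the past, row $(t,i)$ has law $\nu'(dx)f_t(x,dz)$, where $\nu'^K=(1+U_K/N)\nu^K$ and $U_K$ is evaluated at $\mathsf s_{t,i-1}$. For all positive finite guides, $\|\nu'-\nu\|_\infty\le2/(N-i+1)$. For admissible guides we may take $|U_K|\le\rho$ everywhere.*

*Proof.* Abbreviate $\psi^K=\psi_{t-1}^K$. Relative to independent rows with law $\nu(dx)f_t(x,dz)$, the $N$ rows have density $\prod_K\xi_{t,N}^K(\psi^K)/\nu^K(\psi^K)$. Integrating out the last $N-i$ rows replaces $\xi_{t,N}$ by $\xi_{t,i}$, because $\nu$ is a product law. The ratio of two successive densities is $\prod_K(1+U_K/N)$.

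The bound on $\nu'-\nu$ follows from $\xi_{t,i-1}^K\ge(N-i+1)\nu^K/N$. Clipping an admissible guide to its range on the pool leaves the algorithm unchanged and gives $|U_K|\le\rho$. ∎

Under any row law $\mu(dx)f_t(x,dz)$ with $\mu\in\mathcal P$, the pairs $(X^K,Z^K)$ have *finite-range dependence*. Two families of them are independent when their index sets are at graph distance at least three, because the index sets then have disjoint neighborhoods.

**Lemma C.2 (Estimates for one row).** *Let $\mathsf E_\mu$ denote expectation under $\mu(dx)f_t(x,dz)$.*

*(a) If $\Gamma(x,z)$ changes by at most $y$ when one $x^K$ or one $z^K$ changes, then*
$$\log\mathsf E_\mu e^{\Gamma-\mathsf E_\mu\Gamma}\le Cmy^2,\qquad|\mathsf E_\mu\Gamma-\mathsf E_{\mu'}\Gamma|\le Cy\|\mu-\mu'\|_1.$$

*(b) If $S=\sum_KS_K(X^K,Z^K)$ with $|S_K|\le C$, then for $|\theta|\le1$,*
$$\log\mathsf E_\mu e^{\theta(S-\mathsf E_\mu S)}=\tfrac12\theta^2\operatorname{Var}_\mu S+O(m|\theta|^3).$$

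*Proof.* (a) A centered function of $m$ independent variables, with coordinate differences at most $y$, has log exponential moment at most $my^2/8$ (McDiarmid, 1989). Apply this first to $Z$ given $X$. Changing $x^K$ changes at most $\Delta$ block kernels, so $\mathsf E[\Gamma\mid X=x]$ has coordinate differences at most $(1+\Delta)y$. Apply the inequality again to this function of $X$. Replacing the marginals of $\mu$ one at a time gives the second bound.

(b) Center each $S_K$, and put $\mathcal M(\theta)=\mathsf E_\mu e^{\theta S}$. Let $S_K'$ and $S_K''$ be the sums of $S_J$ over blocks within distances two and four of $K$, respectively. Both sums are bounded. Moreover, $S_K$ is independent of $S-S_K'$, and $S_KS_K'$ is independent of $S-S_K''$. Removing a bounded sum from $S$ multiplies $e^{\theta S}$ by $1+O(|\theta|)$. Therefore
$$\begin{aligned}\mathsf E_\mu[S_Ke^{\theta S}]&=\mathsf E_\mu\big[S_K(e^{\theta S_K'}-1)e^{\theta(S-S_K')}\big]\\&=\theta\,\mathsf E_\mu\big[S_KS_K'e^{\theta(S-S_K'')}\big]+O(\theta^2)\mathcal M(\theta)\\&=\big\{\theta\,\mathsf E_\mu[S_KS_K']+O(\theta^2)\big\}\mathcal M(\theta).\end{aligned}$$
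Summing over $K$ gives $(\log\mathcal M)'(\theta)=\theta\operatorname{Var}_\mu S+O(m\theta^2)$. Integrate from zero. ∎

### C.2 Local statistics

**Lemma C.3.** *Let $\Phi:\mathcal P\to\mathbb R$ have first and second derivatives bounded by one with respect to $\|\cdot\|_\infty$. For arbitrary positive finite guides and $x>0$,*
$$\mathbb P\Big(|\Phi(Q_{t,N})-\Phi(q_t)|>x+\frac{C\log(eN)}N\Big)\le2e^{-cNx^2}.$$

*Proof.* Put $V_t=\Phi$ and $V_r=\Phi\circ P_tF_{r,t-1}\Psi_r$ for $r<t$. By Lemma B.1, the first two derivatives of $V_r$ are at most $C\lambda^{t-r}$. By (C.1),
$$\Phi(Q_{t,N})-\Phi(q_t)=\sum_{r\le t}\sum_{i=1}^N\big\{V_r(Q_{r,i})-V_r(Q_{r,i-1})\big\}.$$
Summand $(r,i)$ has absolute value at most $C\lambda^{t-r}/N$. The conditional mean of $Q_{r,i}-Q_{r,i-1}$ is $(P_r\nu'-P_r\nu)/N$. Taylor's formula and Lemma C.1 therefore bound the conditional mean of the summand by $C\lambda^{t-r}/\{N(N-i+1)\}$. These means sum to at most $C\log(eN)/N$.

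The squared bounds on the centered summands sum to at most $C/N$. The Azuma–Hoeffding inequality completes the proof. ∎

### C.3 Sums over space and time

From now on guides are admissible, and $\Lambda(Y)=\log\mathbb Ee^Y$. Extend $\|\cdot\|_1$ and $\|\cdot\|_\infty$ to triples by summing and maximizing over components.

Call a family of nonrandom functions $\Phi_t:\mathcal P^3\to\mathbb R$ *regular* if
$$|D\Phi_t[\zeta]|\le C\|\zeta\|_1,\qquad|D^2\Phi_t[\zeta,\zeta]|\le Cm\|\zeta\|_\infty^2.\tag{C.2}$$
For any family, write $\langle\Phi\rangle=N^{-1}\sum_{t,i}\Phi_t(\mathsf s_{t,i-1})$.

**Lemma C.4 (Concentration of regular sums).** *For a regular family and every $\theta\in\mathbb R$,*
$$\Lambda\Big(\theta\Big\{\langle\Phi\rangle-\sum_t\Phi_t(\tilde{\mathsf s}_t)\Big\}\Big)\le\frac{Cn(|\theta|+\theta^2)}N.$$

*Proof.* Define $V_t=\sum_{r>t}\Phi_r\circ E_rF_{t,r-1}\Psi_t$. The chain rule, Lemma B.1, and $\|\zeta\|_1\le m\|\zeta\|_\infty$ show that $V_t$ satisfies (C.2) on $\mathcal P$. Let
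$$\mathcal A_{t,i}=\frac1N\sum_{(r,j)\le(t,i)}\Phi_r(\mathsf s_{r,j-1})+\Big(1-\frac iN\Big)\Phi_t(\mathsf s_{t,i})+V_t(Q_{t,i}),$$
where the sum runs over the rows revealed so far. By (C.1), $\mathcal A_{t,N}=\mathcal A_{t+1,0}$. Also $\mathcal A_{1,0}=\sum_t\Phi_t(\tilde{\mathsf s}_t)$ and $\mathcal A_{T,N}=\langle\Phi\rangle$.

Put $\Gamma_{t,i}(\nu,\xi,Q)=(1-i/N)\Phi_t(\nu,\xi,Q)+V_t(Q)$, which satisfies (C.2). If row $(t,i)$ equals $(X,Z)$, then
$$\begin{aligned}\mathcal A_{t,i}-\mathcal A_{t,i-1}&=\Gamma_{t,i}(\mathsf s_{t,i})-\Gamma_{t,i}(\mathsf s_{t,i-1})\\&=\frac1ND\Gamma_{t,i}(\mathsf s_{t,i-1})\big[(0,\delta_X-\nu,\delta_Z-P_t\nu)\big]+O(m/N^2).\end{aligned}$$
The linear term has coordinate differences $O(1/N)$ and mean zero under $\mathsf E_\nu$. Since $\|\nu'-\nu\|_1\le\rho m/N$, Lemma C.2(a) bounds the conditional log exponential moment of $\theta(\mathcal A_{t,i}-\mathcal A_{t,i-1})$ by $Cm(|\theta|+\theta^2)/N^2$. Iterate over the $NT$ rows. ∎

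We now define the functions to which this lemma will be applied. At a state $\mathsf s=(\nu,\xi,Q)$, write $\mathsf E=\mathsf E_\nu$ and $\zeta_Z=\delta_Z-P_t\nu$, and set
$$G_K=DW_t(Q)[\iota_K\zeta_Z^K],\qquad G=\sum_KG_K,\qquad U=\sum_KU_K(X^K).$$
Each $G_K$ and $U_K$ is bounded by $C$ and centered under $\mathsf E$. Put
$$\mathsf b_t=\tfrac12\mathsf E\big\{D^2W_t(Q)[\zeta_Z,\zeta_Z]+G^2\big\},\qquad\mathsf v_t=\mathsf E(G-U)^2,$$
$$\mathsf v_t^*=\mathsf EG^2-\mathbf 1_{\{t\ge2\}}\sum_K\mathsf E\big(\mathsf E[G\mid X^K]\big)^2.$$
The $X^K$ are independent, so $G-\sum_K\mathsf E[G\mid X^K]$ is orthogonal to every function of a single $X^K$. Hence, for $t\ge2$,
$$\mathsf v_t=\mathsf v_t^*+\sum_K\mathsf E\big(\mathsf E[G\mid X^K]-U_K\big)^2\ge\mathsf v_t^*.\tag{C.3}$$
For $t=1$ we have $U=0$ and $\mathsf v_1=\mathsf v_1^*$.

At the reference state, Lemma B.2 gives $G_K=\phi_t^K-1$ and $\mathsf E[G\mid X^K]=h_{t-1}^K-1$. For deterministic guides, also $U_K=\bar\psi_{t-1}^K-1$. Thus
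$$\sum_t\mathsf b_t(\tilde{\mathsf s}_t)=\beta,\qquad\sum_t\mathsf v_t(\tilde{\mathsf s}_t)=\sigma^2(\psi),\qquad\sum_t\mathsf v_t^*(\tilde{\mathsf s}_t)=\sigma_*^2.\tag{C.4}$$

**Lemma C.5 (Regularity).** *The functions $\mathsf b_t$, $\mathsf v_t$, and $\mathsf v_t^*$ are $O(m)$. The families $\mathsf b$ and $\mathsf v^*$ are regular. For deterministic guides, so is $\mathsf v$.*

*Proof.* Each function is a fixed linear combination of
$$\mathsf ED^2W_t(Q)[\zeta_Z,\zeta_Z],\quad\mathsf EG^2,\quad\mathsf E[GU],\quad\mathsf EU^2,\quad\sum_K\mathsf E\big(\mathsf E[G\mid X^K]\big)^2.\tag{C.5}$$
Expand these over blocks. By centering and finite-range dependence, pairs of blocks at distance at least three contribute zero at every state. Also $\mathsf E[G\mid X^K]=\sum_{J\sim K}\mathsf E[G_J\mid X^K]$.

Each expression in (C.5) is therefore a sum of $m$ terms, one per block. The term for $K$ depends on $(\nu,\xi)$ only through blocks within a bounded distance of $K$. It depends on $Q$ through first or second derivatives of $W_t$ in one-block directions. By (B.4) and the bound on the guide range, the term and its first two derivatives with respect to $\|\cdot\|_\infty$ are $O(1)$. This proves the $O(m)$ bound and the second inequality in (C.2).

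A change in one block of $\nu$ or $\xi$ affects only boundedly many terms. This proves the first inequality in (C.2) for those two components.

It remains to differentiate with respect to $Q$ in a direction $\zeta$. The first expression in (C.5) has derivative $\mathsf ED^3W_t(Q)[\zeta,\zeta_Z,\zeta_Z]=O(\|\zeta\|_1)$. The derivative of $G_K$ is the centered function
$$\dot G_K(z)=D^2W_t(Q)\big[\zeta,\iota_K(\delta_z-(P_t\nu)^K)\big].$$
For any points $z^K$ and any signs, the family $(\pm(\delta_{z^K}-(P_t\nu)^K))_K$ has $\|\cdot\|_\infty$ at most two. Consequently (B.4) gives
$$\sum_K\sup_z|\dot G_K(z)|\le C\|\zeta\|_1.$$
In the derivatives of the other four expressions in (C.5), each $\dot G_K$ occurs boundedly many times and is multiplied by bounded functions. Those derivatives are therefore $O(\|\zeta\|_1)$. ∎

## D Uniform accuracy and moment expansion

We prove Theorems 1 and 2 and Corollary 3 in six steps. Steps 1–3 decompose $L$ and control its martingale parts. Steps 4–6 derive the stated results.

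The bound $|\beta|+\sigma^2(\psi)+\sigma_*^2\le Cn$ follows from (C.4) and Lemma C.5. We also have the deterministic bound
$$|L|\le n\log(\kappa\rho).\tag{D.1}$$
This proves Theorem 1(a) and Theorem 2 for $N\le2\rho$, after enlarging $C$. Assume $N>2\rho$ in their proofs.

**Step 1. Telescoping.** By (6) and (C.1),
$$W_t(Q_{t,N})=\sum_K\log a_{t,N}^K+W_{t+1}(Q_{t+1,0}),$$
where the last term is absent for $t=T$. Also $W_1(Q_{1,0})=\log Z_T^{\rm block}$. The proof of Lemma C.1 shows that $H_{t-1}^K/c_{t-1}^K$ is the product of the factors $1+U_K/N$ over the rows of stage $t$. Hence $L=\sum_{t,i}Y_{t,i}$, where
$$Y_{t,i}=W_t(Q+\zeta_Z/N)-W_t(Q)-\sum_K\log(1+U_K/N)$$
is evaluated at state $\mathsf s_{t,i-1}$ and row $(t,i)$.

The segment from $Q$ to $Q+\zeta_Z/N$ lies in $\mathcal P$. Taylor's formula and (B.4) give
$$Y_{t,i}=\frac SN+\frac R{2N^2}+O\Big(\frac m{N^3}\Big),\qquad S=G-U,\qquad R=D^2W_t(Q)[\zeta_Z,\zeta_Z]+\sum_KU_K^2.$$
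Here $|R|\le Cm$, and both $S$ and $R$ have coordinate differences $O(1)$. For $R$, this follows from (B.4) and the identity $D^2W_t[\zeta',\zeta']-D^2W_t[\zeta,\zeta]=D^2W_t[\zeta'-\zeta,\zeta'+\zeta]$.

**Step 2. Conditional moments.** Let $\mathsf E'=\mathsf E_{\nu'}$ be the conditional expectation from Lemma C.1. For a function of boundedly many blocks of the row, passing from $\mathsf E$ to $\mathsf E'$ inserts the density
$$\prod_J(1+U_J/N)=1+\frac1N\sum_JU_J+O(N^{-2}),$$
where $J$ ranges over the neighbors of those blocks. Summing over blocks and using finite-range dependence gives
$$\mathsf E'S=\frac{\mathsf E[SU]}N+O\Big(\frac m{N^2}\Big),\qquad\operatorname{Var}_{\nu'}S=\mathsf v_t+O\Big(\frac mN\Big).\tag{D.2}$$
Lemma C.2(a) gives $\mathsf E'R=\mathsf ER+O(m/N)$. Since $\sum_K\mathsf EU_K^2=\mathsf EU^2$,
$$\mathsf E[SU]+\tfrac12\mathsf ER=\tfrac12\mathsf ED^2W_t(Q)[\zeta_Z,\zeta_Z]+\mathsf E[GU]-\tfrac12\mathsf EU^2=\mathsf b_t-\tfrac12\mathsf v_t.$$
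Define the martingale sums
$$M=\frac1N\sum_{t,i}(S-\mathsf E'S),\qquad M'=\frac1{2N^2}\sum_{t,i}(R-\mathsf E'R).$$
We have proved the pathwise expansion
$$L=M+M'+\frac{\langle\mathsf b\rangle}N-\frac{\langle\mathsf v\rangle}{2N}+O\Big(\frac n{N^2}\Big).\tag{D.3}$$

**Step 3. Exponential moments.** Apply Lemma C.2(a) conditionally to each row and iterate. For every real $\theta$,
$$\Lambda(\theta M)\le Cn\theta^2/N,\qquad\Lambda(\theta M')\le Cn\theta^2/N^3.\tag{D.4}$$
For $|\theta|\le N$, Lemma C.2(b) and (D.2) give
$$\log\mathsf E'e^{\theta(S-\mathsf E'S)/N}=\frac{\theta^2\mathsf v_t}{2N^2}+O\Big(\frac{m(\theta^2+|\theta|^3)}{N^3}\Big).$$
The value of $\mathsf v_t$ is known before the row is drawn, even for adaptive guides. Iterating both the upper and the lower bound yields
$$\Big|\Lambda\Big(\theta M-\frac{\theta^2\langle\mathsf v\rangle}{2N}\Big)\Big|\le\frac{Cn(\theta^2+|\theta|^3)}{N^2},\qquad|\theta|\le N.\tag{D.5}$$

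**Step 4. Proof of Theorem 1.** Since $R$, $\mathsf b_t$, and $\mathsf v_t$ are $O(m)$, (D.3) gives $L=M+O(n/N)$. The tail bound follows from (D.4) by Chernoff's inequality. If $N\ge n$, it implies $\|L\|_{L^{2r}}\le C_r\sqrt{n/N}$ and $\|e^{|L|}\|_{L^{2r}}\le C_r$. Now (2) follows from $|e^L-1|\le|L|e^{|L|}$ and Cauchy–Schwarz.

For (3), apply Lemma C.3 to a constant multiple of $\Phi(q)=(\Psi_tq)(u)$. This bounds the error of $\widehat\pi_t^{TB}(u)$. Given $\mathcal G_t$ and the distinguished labels, the variables $u(X_t^i)$ are independent. All but at most $k$ of them have mean $\widehat\pi_t^{TB}(u)$. Hoeffding's inequality gives the bound for $\eta_t^N(u)$.

**Step 5. Proof of Theorem 2.** Put $\mathcal E=n(|p|+|p|^3)/N^2$ and $\epsilon=(1+|p|)/N$. If $\epsilon>1/2$, then $N<2(1+|p|)$, and (D.1) shows that every term in (8) and (9) is $O(\mathcal E)$. Assume $\epsilon\le1/2$.

For deterministic guides, rewrite (D.3) as
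$$pL=\frac{p\beta}N+\frac{p(p-1)\sigma^2(\psi)}{2N}+\Xi+\Theta+O(\mathcal E),\tag{D.6}$$
where
$$\Xi=pM-\frac{p^2\langle\mathsf v\rangle}{2N},\qquad\Theta=pM'+\frac pN\big(\langle\mathsf b\rangle-\beta\big)+\frac{p(p-1)}{2N}\big(\langle\mathsf v\rangle-\sigma^2(\psi)\big).$$

Let $\theta\in\{1-\epsilon,(1-\epsilon)^{-1}\}$. Then $|\theta p|\le N$, and
$$\theta\Xi=\theta pM-\frac{(\theta p)^2\langle\mathsf v\rangle}{2N}+\theta(\theta-1)\frac{p^2\langle\mathsf v\rangle}{2N}.$$
The last term is $O(\epsilon p^2n/N)=O(\mathcal E)$. By (D.5),
$$|\Lambda(\theta\Xi)|\le C\mathcal E.\tag{D.7}$$

Next put $y=|p|(1+|p|)$. Hölder's inequality with three factors, (D.4), and Lemmas C.4 and C.5 give, for every real $\theta$,
$$\Lambda(\theta\Theta)\le Cn\Big(\frac{|\theta|y}{N^2}+\frac{\theta^2y^2}{N^3}\Big).$$
For $|\theta|\le1/\epsilon$, our choice of $\epsilon$ therefore gives
$$\epsilon\Lambda(\theta\Theta)\le Cn\Big(\frac y{N^2}+\frac{y^2}{\epsilon N^3}\Big)\le C\mathcal E.\tag{D.8}$$

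Convexity of $\Lambda$ yields the two inequalities
$$\Lambda(\Xi+\Theta)\le(1-\epsilon)\Lambda\Big(\frac\Xi{1-\epsilon}\Big)+\epsilon\Lambda\Big(\frac\Theta\epsilon\Big),$$
$$\Lambda\big((1-\epsilon)\Xi\big)\le(1-\epsilon)\Lambda(\Xi+\Theta)+\epsilon\Lambda\Big(-\frac{(1-\epsilon)\Theta}\epsilon\Big).$$
Together with (D.7) and (D.8), they show that $|\Lambda(\Xi+\Theta)|\le C\mathcal E$. This proves (8).

For admissible guides and $p\ge1$, (C.3) gives $p(p-1)\langle\mathsf v\rangle\ge p(p-1)\langle\mathsf v^*\rangle$. Keep $\Xi$ unchanged. Replace $\sigma^2(\psi)$ by $\sigma_*^2$ throughout, and replace $\langle\mathsf v\rangle$ by $\langle\mathsf v^*\rangle$ in $\Theta$. Then (D.6) holds with "$\ge$". Bound (D.7) did not use deterministic guides, and (D.8) still holds because $\mathsf v^*$ is regular. This proves (9).

**Step 6. Proof of Corollary 3.** Sufficiency in (a) is (2). For necessity, apply (9) at $p=2$. To evaluate the first moment, use (1) and then (8) with constant guides. For large $N$,
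$$\Lambda(2L)-2\Lambda(L)\ge\frac{\sigma_*^2}N-\frac{Cn}{N^2}\ge\frac{c_0n}{2N}.$$
If $e^L\to1$ in $L^2$, the left side tends to zero, so $n/N\to0$.

For (b), (C.3) and (C.4) give $\sigma^2(\psi)\ge\sigma_*^2\ge c_0n$. Fix $\theta\in\mathbb R$ and take $p=\theta\sqrt N/\sigma(\psi)$ in (8). The log moment generating function of the variable in (10) is then
$$\frac{\theta^2}2+O_{c_0}\Big(|\theta|\sqrt{n/N^3}+|\theta|^3/\sqrt{nN}\Big)\longrightarrow\frac{\theta^2}2.$$
Convergence of moment generating functions near zero implies convergence in distribution (Curtiss, 1942). It also gives uniform integrability of every power, and hence convergence of all moments. ∎

## E Guides, weak coupling, and general likelihoods

### E.1 Proof of Proposition 4

Evaluating (C.3) at the reference states and using (C.4) gives (11).

Fix $t,K$, drop these indices, and use the inner product of $L^2(\widetilde\pi_t^K)$. Since $h$ is bounded with mean one, continuity gives $e\ge0$ such that $\psi^\circ=(h-e)_+$ has mean one. For any nonnegative $\psi$ of mean one,
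$$\langle h-\psi^\circ,\psi-\psi^\circ\rangle=\langle\min(h-e,0),\psi\rangle\le0.$$
Expanding the square shows that $\|h-\psi\|^2\ge\|h-\psi^\circ\|^2$.

Finally, (B.5) gives
$$h_t^K(x)-1=\sum_{r=t+1}^TD(\mathcal I_r\circ P_rF_{t,r-1})(\widetilde\pi_t)\big[\iota_K(\delta_x-\widetilde\pi_t^K)\big].\tag{E.1}$$
Term $r$ is $O(\lambda^{r-t})$ by Lemma B.1. Starting (4) at time $\min(T,t+\ell)$ deletes exactly the terms with $r>t+\ell$. ∎

### E.2 Proof of Proposition 5

Here constants depend only on $(\Delta,\kappa,\delta)$. A superscript $0$ refers to the uncoupled model with kernels $k_t^K$.

Conditionally on its observations, each uncoupled block is a Markov chain. Its kernels have the form $k(x,dz)B(z)/(kB)(x)$, with $B>0$ independent of the initial law. Each such kernel dominates $\delta^2B\varpi/\varpi(B)$. Thus $F^0$ satisfies (A2) with $A=2$ and $\gamma=1-\delta^2$. By Lemma B.1, there is $j_0$ such that $[F^0_{s,s+j_0}]_1\le1/4$ whenever $s+j_0\le T$.

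The kernel bound gives $\sup_\mu\|P_t\mu-P_t^0\mu\|_\infty+[P_t-P_t^0]_1\le C\varepsilon$. For compositions, use
$$\begin{aligned}D(F\circ G)-D(F^0\circ G^0)={}&\{DF(G)-DF(G^0)\}DG+\{DF-DF^0\}(G^0)\,DG\\&+DF^0(G^0)\{DG-DG^0\}.\end{aligned}$$
The one-step maps have bounded second derivatives, so induction gives
$$\sup_\mu\|F_{s,s+j}\mu-F^0_{s,s+j}\mu\|_\infty+[F_{s,s+j}-F^0_{s,s+j}]_1\le C_j\varepsilon.\tag{E.2}$$
For small $\varepsilon$, it follows that $[F_{s,s+j_0}]_1\le1/2$. Hence $[F_{s,t}]_1\le C2^{-(t-s)/j_0}$, and integration along segments proves (A2).

Compare (E.1) with the same series for the uncoupled model, evaluated at the same base point $\widetilde\pi_t$. By (E.2) and the composition identity, the first $j$ terms differ in total by at most $C_j\varepsilon$. Both tails are $O(\lambda^j)$. Choosing first $j$ and then $\varepsilon_0$ makes the total difference at most $\delta^2/2$.

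The uncoupled log normalizer is $\mu\mapsto\sum_K\log\mu^K(B_t^K)$, where $B_t^K$ is the likelihood of the block's future observations given its current state. Its series therefore equals $B_t^K(x)/\widetilde\pi_t^K(B_t^K)-1$. The mixing condition gives $\sup B_t^K\le\delta^{-2}\inf B_t^K$, which proves the bounds on $h_t^K$. ∎

### E.3 Proof of Theorem 6

Normalize $\sup g_t^K=1$. Put $a=\min_{t,K}q_t^K(g_t^K)>0$ in case 1, and $a=1/\kappa$ in case 2. Choose a smooth function $\chi:\mathbb R\to[0,a/4]$ that equals $a/4$ on $(-\infty,a/4]$ and vanishes on $[a/2,\infty)$.

Define a modified recursion and algorithm by replacing $g_t^K$ with $g_t^K+\chi(q^K(g_t^K))$ in both $\Psi_t(q)$ and $\mathcal I_t(q)$. In the algorithm, $q$ is the empirical proposal law. All denominators now lie in $[a/4,2]$.

The proofs in Appendices B–D use (A1) only to bound the one-block updates and log increments and their first four derivatives. These bounds hold for the modified maps, with constants depending on $a$.

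The modified recursion also satisfies (A2). In case 1, take $\gamma=1/2$ and $A=m2^{T+1}$. In case 2, every prediction has $q^K(g_t^K)\ge a$, so $F_t$ is unchanged on $\mathcal P$.

The modification vanishes near the reference trajectory. It therefore changes none of $\widetilde\pi_t$, $Z_T^{\rm block}$, $\beta$, $\sigma^2(\psi)$, and $\sigma_*^2$. Thus Theorems 1 and 2 hold for the modified algorithm with the original coefficients. Denote its log error by $L'$.

Run both algorithms with the same random variables until some $a_{t,N}^K<a/2$. Afterwards, the modified algorithm keeps deterministic guides and replaces any other guides by constants. Apply Lemma C.3 to the modified algorithm with $\Phi(q)=q^K(g_t^K)$, and take a union bound. For $N\ge C$, the two runs differ with probability at most $2ne^{-cN}$.

We have $L\le Cn$ and $|L'|\le Cn$. Hence, for $p>0$,
$$\left|\frac{\mathbb Ee^{pL}}{\mathbb Ee^{pL'}}-1\right|\le2ne^{Cpn-cN},\qquad\|e^L-e^{L'}\|_{L^r}\le e^{Cn}(2ne^{-cN})^{1/r}.$$
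These quantities are exponentially small in $N$ once $N\ge C_pn$ and $N\ge C_rn$, respectively. This transfers (2), (8), and (9). Bound (3) transfers because $|u|\le1$.

Finally, Step 6 of Appendix D proves (10) for $L'$ whenever $\sigma^2(\psi)\ge c_0n$. Since $ne^{-cN}\to0$ for $n=o(N^3)$, the limit in distribution transfers to $L$. ∎

## F Calculations for the ring

**Assumptions.** Identify a law on $\{-1,1\}$ with its mean. The norm of a difference of laws is then the absolute difference of their means. The update is $\Psi(q)=(q+b)/(1+bq)$, and
$$0<\Psi'\le\frac{1+b}{1-b},\qquad\Psi'(0)=\tau,\qquad\Psi''(0)=-2b\tau.$$
Let $\mathbf A$ be the symmetric matrix with entries $\alpha/2$ between adjacent sites and zero elsewhere. Prediction is $\mu\mapsto\mathbf A(\mu-b\mathbf 1)$. Thus $F_t$ contracts both norms by the factor $\alpha(1+b)/(1-b)<1$, which proves (A2). Condition (A1) holds with $\kappa=(1+b)/(1-b)$. Along the reference trajectory, predicted means are zero and filtered means are $b$.

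**Guides and variance.** Backward induction in (4) gives $\phi_t^v(z)=1+w_tz$ and $h_{t-1}^v(x)=1+\alpha w_t(x-b)$. For $t\le T$, we have $b\le w_t\le b/(1-\alpha\tau)$. Therefore
$$h_t^v\ge\frac{1-\alpha(1+b)}{1-\alpha\tau}>0.$$
Here $G=w_t\sum_vZ^v$, and $\mathsf E_t[G\mid X]=\alpha w_t\sum_v(X^v-b)$ is additive. Stage $t$ thus contributes at least
$$\mathsf E_t\operatorname{Var}(G\mid X)=dw_t^2(1-\alpha^2\tau/2)\ge db^2/2$$
to $\sigma_*^2$. Equation (11) gives $\sigma^2(1)-\sigma_*^2=d\alpha^2\tau\sum_{t=2}^Tw_t^2$, which proves (13).

**Bias.** The gradient of $W_t$ at zero is $w_t\mathbf 1$. By (6), its Hessian at zero satisfies
$$\mathbf H_t=-(b^2+2b\tau\alpha w_{t+1})I+\tau^2\mathbf A\mathbf H_{t+1}\mathbf A,\qquad\mathbf H_{T+1}=0.$$
Put $\mathbf G_t=\mathbf H_t+w_t^2I$. Squaring the recursion for $w_t$ gives
$$\mathbf G_t=\tau^2\big\{w_{t+1}^2(\alpha^2I-\mathbf A^2)+\mathbf A\mathbf G_{t+1}\mathbf A\big\}.$$
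Since $\mathbf A$ has operator norm $\alpha$, every $\mathbf G_t$ is positive semidefinite.

The covariance matrix $\Sigma$ of $Z$ has unit diagonal and off-diagonal entries $\tau(\mathbf A^2)_{vw}$. These off-diagonal entries sum to $d\tau\alpha^2/2$. Twice the contribution of stage $t$ to $\beta$ is therefore
$$\operatorname{tr}(\mathbf H_t\Sigma)+w_t^2\mathbf 1^{\mathsf T}\Sigma\mathbf 1=\operatorname{tr}(\mathbf G_t\Sigma)+\frac{w_t^2d\tau\alpha^2}2\ge\frac{b^2d\tau\alpha^2}2.$$
This completes the proof of (12).

**Sharpness.** If $\alpha=0$ and the guides are constant, $L$ is a sum of $n$ independent copies of $\log(1+b\bar Z)$, where $\bar Z$ is the average of $N$ fair signs. Since $\mathbb E(1+b\bar Z)^2=1+b^2/N$, the first identity in (14) follows.

The odd moments of $\bar Z$ vanish, and
$$\mathbb E\bar Z^2=N^{-1},\qquad\mathbb E\bar Z^4=3N^{-2}-2N^{-3},\qquad\mathbb E\bar Z^6=O(N^{-3}).$$
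Expanding the logarithm gives the second identity.

The variable in (10) consequently has bounded variance and mean $-(3b^3/4+o(1))\sqrt{n/N^3}$. A sequence with bounded variances that converges in distribution to $\mathcal N(0,1)$ has means tending to zero. Hence (10) requires $n/N^3\to0$. ∎
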